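\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dK}{d_{\mathrm{K}}}
\newcommand{\dW}{d_{\mathrm{W}}}
\newcommand{\TV}{\mathrm{TV}}
\allowdisplaybreaks

\begin{document}

\title{Asymptotically optimal constants for the asymmetric Laplace approximation of geometric random sums}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
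We consider a geometric random sum, with parameter $p$, of independent random variables with common variance, small common mean and bounded third absolute moments. We find the best possible constant in the $O(\sqrt p)$ Kolmogorov bound for its asymmetric Laplace approximation as $p\to0$. The best constant valid for all values of the asymmetry parameter is $(2+\sqrt2)/8$, and it drops to $1/(2\sqrt2)$ for identically distributed summands. We also find the best constant for each value of the asymmetry parameter, provided that the summands are identically distributed or have uniformly integrable cubes. For identically distributed summands the best asymptotic Wasserstein constant is $1/4$. Throughout, the laws of the summands may depend on $p$. The proofs combine Stein's method with moment inequalities for lattice distributions.
\end{abstract}

\noindent{\bf Keywords:} Stein's method; asymmetric Laplace distribution; geometric random sum; Berry--Esseen inequality; asymptotically optimal constant

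\noindent{\bf AMS 2020 Subject Classification:} Primary 60F05; 60E15; 62E17

\section{Introduction}

Stein's method \cite{stein} estimates the distance between two distributions by testing one of them against an operator that characterises the other. It was adapted to the Laplace distribution by Pike and Ren \cite{pr}, refined in \cite{g21,sl21}, and extended to the asymmetric Laplace distribution by Daly, Gaunt and Sutcliffe \cite{dgs}. Here we use it to identify the worst-case error, to leading order, in the main limit theorem for this distribution. We work with the Kolmogorov and Wasserstein distances
\[
\dK(U,U')=\|F_U-F_{U'}\|,\qquad \dW(U,U')=\|F_U-F_{U'}\|_1,
\]
where $F_U$ is the distribution function of $U$, and $\|\cdot\|$ and $\|\cdot\|_1$ are the supremum and $L^1(\R)$ norms.

For $a\in\R$ and $\sigma>0$, the asymmetric Laplace distribution $\mathrm{AL}(0,a,\sigma)$ has characteristic function $(1-\ii at+\sigma^2t^2/2)^{-1}$. It is the mixture of the normal laws $\mathrm N(as,\sigma^2s)$ with respect to $\e^{-s}\dd s$, and the maximum of its density is $(2\sigma^2+a^2)^{-1/2}$. See \cite{kkp} for these facts and for applications. Let $X_1,X_2,\ldots$ be independent random variables with
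\begin{equation}\label{ass}
\E X_i=0,\qquad \E X_i^2=\sigma^2,\qquad \E|X_i|^3\le\rho<\infty,
\end{equation}
whose laws may depend on $p\in(0,1)$. Let $N$ be independent of them, with $\PP(N=n)=p(1-p)^{n-1}$ for $n\ge1$. As $p\to0$, the geometric random sum
\begin{equation}\label{W}
W=\sqrt p\sum_{i=1}^N(X_i+\sqrt p\,a)
\end{equation}
converges in distribution to $Z\sim\mathrm{AL}(0,a,\sigma)$. We write $\ell=\rho\sqrt p/\sigma^3$ for the Lyapunov ratio.

Under (\ref{ass}), Theorem 4.2 of \cite{dgs} gives a Kolmogorov bound of order $p^{1/4}$. The order becomes $p^{k/(2k+2)}$ with $k+2$ moments, and $p^{1/2}$ under a condition on quantile functions. The same theorem gives a Wasserstein bound in which the coefficient of $\sigma\ell$ is at least $16/3$. For $a=0$, Gaunt \cite{g21} has $\dW(W,Z)\le2\sigma\sqrt p+\frac23\sigma\ell$; see also \cite{sl21}.

Better Kolmogorov bounds have been obtained through normal approximation. For $a=0$, D\"obler \cite{d12} reached the order $\ell$ by conditioning on $N$. Since $\E N^{-1/2}\sim\sqrt{\pi p}$, this method turns a Berry--Esseen constant $C$ into the leading term $\sqrt\pi\,C\ell$. Esseen \cite{e56} showed that $C\ge(3+\sqrt{10})/(6\sqrt{2\pi})$ (see \cite{hc} for recent progress on $C$), so it cannot give less than $0.726\,\ell$. For identically distributed summands one may instead treat $N-1$ as a mixed Poisson variable \cite{ks,s18}; non-zero means are considered in \cite{bkg,s18}. The constant of \cite{ks} for Poisson random sums then leads to about $0.54\,\ell$. The asymptotically exact constant $2/(3\sqrt{2\pi})$ for such sums \cite{s14} corresponds to $(\sqrt2/3)\ell\approx0.471\,\ell$. To our knowledge, the optimal constants for geometric sums have not been found in either distance, even for $a=0$.

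We prove that, for fixed $a,\sigma,\rho$ and $p\to0$,
\begin{equation}\label{intro}
\dK(W,Z)\le(C_*+o(1))\frac{\rho\sqrt p}{\sigma^2\sqrt{2\sigma^2+a^2}}.
\end{equation}
Here $C_*=1/2$ if the $X_i$ are identically distributed. Otherwise $C_*=(1+\sqrt2)/4$, provided that $a=0$ or the $|X_i|^3$ are uniformly integrable. Both values are optimal for every $a$. At $a=0$ the leading terms are $0.3535\ldots\ell$ and $0.4267\ldots\ell$, and the latter bound holds for every $a$ under (\ref{ass}) alone. Thus dropping the assumption of a common law has a definite cost. For identically distributed summands we also prove $\dW(W,Z)\le(1/4+o(1))\sigma\ell$, again with the optimal constant. This is half of Zolotarev's constant for the central limit theorem \cite{z64}.

As in Esseen's work, the leading error consists of a lattice term and a skewness term. The difference is that a skewed lattice walk tends to move its lattice at each step, so the two terms cannot both be extremal for all values of $N$. Bounds obtained by conditioning do not see this constraint.

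In Section \ref{s2} we derive a Stein identity for $F_W-F_Z$. Section \ref{s3} contains the inequality that expresses the constraint just described (Lemma \ref{lat}), and a compactness lemma that reduces general summands to lattice ones. The main results, Theorems \ref{main} and \ref{iid}, are stated and proved in Section \ref{s4}.

\section{A Stein identity for geometric random sums}\label{s2}

By scaling, we take $\sigma=1$ in Sections \ref{s2} and \ref{s3} and in all proofs. Put
\[
\ep=\sqrt p,\quad q=1-p,\quad Y_i=X_i+\ep a,\quad S_n=\sum_{i=1}^nY_i,\quad V=\ep S_{N-1}.
\]
Then $W=\ep S_N$ and $\LL(V)=p\delta_0+q\LL(W)$, where $\LL$ denotes the law. We write $\phi_U$ for the characteristic function of $U$ and $\TV(f)$ for the total variation of a function $f$. Unless stated otherwise, $C$ denotes constants depending only on $a$ and $\rho$.

Let $\kappa=\sqrt{2+a^2}$, $\alpha=\kappa-a$ and $\beta=\kappa+a$, so that $\alpha\beta=2$. The density of $Z$ is $g(x)=\kappa^{-1}\e^{ax-\kappa|x|}$. The function $\gamma=g+ag'$ is also a probability density:
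\[
\gamma(x)=\frac{\alpha^2}{2\kappa}\e^{-\alpha x}\quad(x\ge0),\qquad \gamma(x)=\frac{\beta^2}{2\kappa}\e^{\beta x}\quad(x<0).
\]
For a random variable $Y$ with $\E|Y|^3<\infty$, define the remainder kernel
\[
K_Y(y)=\E(Y-y)_+^2\quad(y\ge0),\qquad K_Y(y)=-\E(y-Y)_+^2\quad(y<0).
\]
It is monotone and continuous on each half-line, and upper semicontinuous at $0$. For bounded $f$,
\begin{equation}\label{K}
\int K_Yf=\E\int_0^Y(Y-y)^2f(y)\dd y,\qquad \|K_Y\|_1=\tfrac13\E|Y|^3,\qquad \TV(K_Y)=2\E Y^2.
\end{equation}
Let $\chi_M(y)=\min\{1,(2-|y|/M)_+\}$. Since $|K_Y(y)|\le\E|Y|^3/|y|$, we also have
\begin{equation}\label{tail}
\TV\big((1-\chi_M)K_Y\big)\le4\E|Y|^3/M.
\end{equation}

\begin{lemma}\label{stein}
Let $D_n(z)=\E K_{Y_{n+1}}(z/\ep-S_n)$ and $D=\sum_{n\ge0}pq^nD_n$. Then
\[
F_W-F_Z=D-\gamma*D+r_p,\qquad\text{where }\ \|r_p\|+\|r_p\|_1\le Cp.
\]
\end{lemma}

The next lemma bounds the weights with which the skewness of the summands enters.

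\begin{lemma}\label{wts}
Let $\varphi_s$ be the $\mathrm N(as,s)$ density, $w_s=\varphi_s-\gamma*\varphi_s$ and $w=g-\gamma*g$.

\noindent(i) The function $w$ is Lipschitz, $\|w\|\le1/(2\kappa)$ and $\|w\|_1\le1/\e$.

\noindent(ii) We have $\|w_s\|\le(2\pi s)^{-1/2}$ and, for all $z\in\R$,
\[
\int_0^\infty\e^{-s}\big(|w_s(z)|-\varphi_s(z)\big)_+\dd s\le\kappa^{-1}-g(z).
\]
\end{lemma}

\begin{remark}
For $a=0$, Lemma \ref{stein} is a form of the centered equilibrium coupling of \cite{pr}. For $a\ne0$ we use the Stein equation of \cite{dgs}, but not the asymmetric equilibrium transformation. At $y>0$, the density formula in \cite[Section 3.1]{dgs} is a positive multiple of $\E(Y-y)_+-\E[Y]\PP(Y>y)$. This is negative near the top of the support when $Y$ is bounded with positive mean, and our extremal summands are bounded.
\end{remark}

\begin{proof}[Proof of Lemma \ref{stein}]
Fix $z$ and let $H(x)=F_Z(z-x)$. Then $H'$ is Lipschitz, and direct calculation shows that a version of $H''$ is given by
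\begin{equation}\label{se}
\tfrac12H''(x)=H(x)-aH'(x)-\I(x\le z)=\int\I(x\le z-y)\gamma(y)\dd y-\I(x\le z).
\end{equation}
Thus $H(0)-H$ solves the Stein equation of \cite[Lemma 2.2]{dgs}. Taylor's formula gives
\[
H(x+\ep Y)-H(x)=\ep YH'(x)+\tfrac12pY^2H''(x)+p\int_0^Y(Y-y)\{H''(x+\ep y)-H''(x)\}\dd y,
\]
and for every $z'$,
\[
2\E\int_0^Y(Y-y)\{\I(x\le z')-\I(x+\ep y\le z')\}\dd y=K_Y\big((z'-x)/\ep\big).
\]
Take $x=\ep S_n$ and $Y=Y_{n+1}$, and average over $n$ with weights $pq^n$. Since $\E H(W)-\E H(V)=p\{\E H(W)-H(0)\}$, we obtain
\[
\E H(W)-H(0)=\E\big[aH'(V)+\tfrac12(1+pa^2)H''(V)\big]+(D-\gamma*D)(z).
\]
By (\ref{se}), this is the stated identity with
\[
r_p=pa^2(F_{V+\Gamma}-F_V)-p(F_{W+Z}-F_Z)+p(F_W-\I_{[0,\infty)}),
\]
where $\Gamma$ has density $\gamma$, and $\Gamma$ and $Z$ are independent of $(V,W)$. Hence $\|r_p\|\le(a^2+2)p$ and $\|r_p\|_1\le p(a^2\E|\Gamma|+2\E|W|)$. Finally, $\E W^2\le1+2a^2$.
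\end{proof}

\begin{proof}[Proof of Lemma \ref{wts}]
(i) The function $w$ is Lipschitz because $g$ is. Let $b=\alpha/(2\kappa)\in(0,1)$. Evaluating the convolution gives, for $y\ge0$,
\[
w(y/\alpha)=\kappa^{-1}b\,\e^{-y}\{2(1-b)-y\},\qquad w(-y/\beta)=\kappa^{-1}(1-b)\e^{-y}(2b-y).
\]
So $-1/\e\le\kappa w\le1/2$. Now $1/(\kappa\alpha)=1-b$, $1/(\kappa\beta)=b$, and $\int_0^\infty\e^{-y}|k-y|\dd y=k-1+2\e^{-k}$ for $k\ge0$. With $x=1-2b$ we get
\[
\|w\|_1=2b(1-b)\big(\e^{-2b}+\e^{-2(1-b)}\big)=\e^{-1}(1-x^2)\cosh x\le\e^{-1}.
\]

(ii) Both $\varphi_s$ and $\gamma*\varphi_s$ take values in $[0,(2\pi s)^{-1/2}]$, which gives the first bound. For the second we may assume $z\ge0$, by reflection. The difference $\varphi_s(z-y)-\e^{-ay}\varphi_s(z)$ is positive exactly when $0<y<2z$, and $\int\gamma(y)\e^{-ay}\dd y=1+a^2/\kappa^2<2$. Therefore
\[
\big(|w_s(z)|-\varphi_s(z)\big)_+=\big(\gamma*\varphi_s(z)-2\varphi_s(z)\big)_+\le\int_0^{2z}\gamma(y)\{\varphi_s(z-y)-\e^{-ay}\varphi_s(z)\}\dd y.
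\]
Since $\int_0^\infty\e^{-s}\varphi_s\dd s=g$, the integral to be bounded is at most
\[
b\alpha g(z)\int_0^{2z}\e^{-\kappa y}\big(\e^{\kappa(z-|z-y|)}-1\big)\dd y=b\alpha g(z)\Big(z-\frac{1-\e^{-2\kappa z}}{2\kappa}\Big)\le\frac{\alpha z\e^{-\alpha z}}\kappa\le\frac{1-\e^{-\alpha z}}\kappa.\qedhere
\]
\end{proof}

\section{The remainder kernel and lattice distributions}\label{s3}

From now on,
\[
c=\frac{1+\sqrt2}4=0.6035\ldots.
\]

\subsection{Moment inequalities on a moving lattice}

Consider a step that takes a walk from the lattice $\Z-\theta$ to the lattice $\Z-\theta'$. The following lemma bounds the sum of its lattice and skewness terms, up to a quantity that telescopes along the walk.

\begin{lemma}\label{lat}
For each $v>0$ there is a function $G:[0,1]\to[0,1/3]$ with the following property. If $\theta,\theta'\in[0,1)$ and $X$ takes values in $\Z+\theta-\theta'$, with mean zero, variance $v$ and $\E|X|^3<\infty$, then
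\begin{equation}\label{latineq}
\tfrac12v(1-\theta-\theta')+\tfrac13\E X^3-c\,\E|X|^3\le G(\theta')-G(\theta).
\end{equation}
\end{lemma}

\begin{proof}
Put $u=|\theta'-\theta|$ and $t=\min(\theta,\theta')$, so that $t+u<1$ and $1-\theta-\theta'=1-u-2t$. Let
\[
x=u-\tfrac13,\quad A=u(1-u),\quad d=v-A,\quad P=A(1-2u),\quad R=A\{c(1-2A)-\tfrac12(1-u)\}.
\]
The value of $c$ makes $R=2cA(u-1+1/\sqrt2)^2\ge0$. Since $c>3/5$, we also have $R\ge A(3u-1)(4u-1)/10$. It follows that
\begin{equation}\label{R}
\frac P3+R\ge\frac{A(36u^2-41u+13)}{30}\ge0,\qquad\text{and}\qquad R\ge\frac{x(12x+1)}{45}\ \text{ if }\tfrac13\le u\le\tfrac23.
\end{equation}

\emph{Step 1: reduction to two-point laws.} Call the step \emph{forward} if $\theta'\ge\theta$, so that $X\in\Z-u$, and \emph{backward} otherwise, so that $X\in\Z+u$. Let $X_0$ have mean zero and take values in $\{-u,1-u\}$ or $\{u-1,u\}$, respectively. Then $\E X_0^2=A$ and $\E|X_0|^3=A(1-2A)$, while $\E X_0^3$ equals $P$ or $-P$, respectively. A function $f$ with non-negative second differences on the lattice lies, on the lattice, above its affine interpolant at these two points. Hence $\E f(X)\ge\E f(X_0)$. In particular, $d\ge0$.

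Let $F(y)=c|y|^3-y^3/3$ and $\Delta(y)=\frac12\{F(y+1)-2F(y)+F(y-1)\}$. Then
\[
\Delta(y)=c(1+3y^2-|y|^3)-y\quad(|y|\le1),\qquad \Delta(y)=3c|y|-y\quad(|y|\ge1).
\]
Set $\eta=\min\{2u/3,\,2/9-x/10\}\ge0$ for a forward step and $\eta=0$ for a backward step. We claim that $\Delta\ge k:=(1-u)/2+\eta$ on the lattice. Since $k\le5/9$ and $\Delta\ge3/5$ outside $(0,1)$, only a lattice point in $(0,1)$ needs checking. For a backward step this point is $u$, and $\Delta(u)\ge\frac35(1+2u^2)-u\ge(1-u)/2$. For a forward step it is $1-u$. Bounding $1+3y^2-y^3$, which is convex on $[0,1]$, by its tangent at $2/3$ gives
\[
\Delta(1-u)\ge\tfrac59-\tfrac35x=\tfrac12(1-u)+\tfrac29-\tfrac1{10}x\ge k.
\]
Taking $f(y)=F(y)-ky^2$ now yields $\E F(X)\ge\E F(X_0)+kd$. It therefore suffices to find $G$ such that
\begin{align}
G(t+u)-G(t)&\le P/3+R+vt&&\text{for backward steps},\label{back}\\
G(t+u)-G(t)&\ge P/3-R-\eta d-vt&&\text{for forward steps}.\label{forw}
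\end{align}

\emph{Step 2: the function $G$.} Let $\bar v=\min(v,1/4)$ and $\bar d=\bar v-A\in[0,d]$. Define
\[
Q(y)=\tfrac13y(1-2\bar v-y)+\tfrac13(y-\tfrac13)_+^2\,\I(v\ge\tfrac29),\qquad G=Q_+.
\]
The function $Q$ is concave and $Q(0)=0$. Hence $G$ is subadditive, $G-Q$ is non-decreasing, and $0\le G(y)\le(1-2\bar v)y/3$. Moreover,
\begin{equation}\label{Q}
Q(u)=\tfrac13P-\tfrac23u\bar d+\tfrac13x_+^2\,\I(v\ge\tfrac29).
\end{equation}

\emph{Step 3: proof of (\ref{back}).} By subadditivity and (\ref{R}), it is enough to show that $Q(u)\le P/3+R$. This is clear from (\ref{Q}) if $v<2/9$ or $u\le1/3$. If $1/3\le u\le2/3$, it follows from $R\ge x(12x+1)/45\ge x^2/3$. If $v\ge2/9$ and $u\ge2/3$, then $Q(u)\le(1-u)/27$. In this range $36u^2-41u+13\ge5/3$, so (\ref{R}) gives $P/3+R\ge A/18\ge(1-u)/27$.

\emph{Step 4: proof of (\ref{forw}) for $v<2/9$.} Since $A\le v$, either $u<1/3$ or $u>2/3$. In the first case $\eta=2u/3\le A\le v$, and
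\[
G(t+u)-G(t)\ge Q(t+u)-Q(t)=Q(u)-\tfrac23ut\ge P/3-\eta d-vt.
\]
In the second case $1-5A\le u(2u-1)$, because $(3u-1)(u-1)\le0$. As $t\le1-u$,
\[
G(t)-vt\le\tfrac13t(1-5v)\le\tfrac13tu(2u-1)\le-P/3,
\]
and (\ref{forw}) follows from $G(t+u)\ge0$.

\emph{Step 5: proof of (\ref{forw}) for $v\ge2/9$.} Now $Q'$ takes values in $[Q'(0)-2/9,Q'(0)]$. This interval contains $0$, because $1/6\le Q'(0)\le5/27$, so $G'$ takes values in it as well. Thus
\[
G(t+u)-G(t)-G(u)=\int_0^t\{G'(u+y)-G'(y)\}\dd y\ge-\tfrac29t\ge-vt.
\]
It remains to show that $G(u)\ge P/3-R-\eta d$. For $u\le1/3$ this follows from (\ref{Q}), and for $u\ge1/2$ the right-hand side is non-positive. For $1/3\le u\le1/2$ we have $\bar d\le1/36$ and $2u/3-\eta=23x/30$. So, by (\ref{Q}) and (\ref{R}),
\[
P/3-\eta d-Q(u)\le\tfrac{23}{1080}x\le\tfrac1{45}x\le R.\qedhere
\]
\end{proof}

For $h>0$ and $\theta\in[0,1)$, let $\Lambda_{h,\theta}=h\sum_{k\in\Z}\delta_{h(k-\theta)}$. Let $B(y)=y^3-\frac32y^2+\frac12y$ be the third Bernoulli polynomial.

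\begin{proposition}\label{block}
Let $\xi_1,\ldots,\xi_L$ have mean zero, variance one and finite third moments, and let each be supported on a coset of $h\Z$. Given $\theta_0$, define $\theta_j$ by $\Lambda_{h,\theta_j}=\Lambda_{h,\theta_{j-1}}*\LL(\xi_j)$. Then
\begin{equation}\label{saw}
I_j:=\int K_{\xi_j}(-x)\{\Lambda_{h,\theta_{j-1}}(\mathrm dx)-\mathrm dx\}=h(\tfrac12-\theta_{j-1})+\tfrac13h^3\{B(1-\theta_{j-1})-B(1-\theta_j)\},
\end{equation}
and
\begin{equation}\label{blockineq}
\sum_{j=1}^LI_j+\frac13\Big|\sum_{j=1}^L\E\xi_j^3\Big|\le c\sum_{j=1}^L\E|\xi_j|^3+h+h^3.
\end{equation}
\end{proposition}

\begin{proof}
Write $X=\xi_j/h$, $\theta=\theta_{j-1}$ and $\theta'=\theta_j$, so that $X\in\Z+\theta-\theta'$. Since $B(y+1)-B(y)=3y^2$, the definition of $K_X$ gives a telescoping sum:
\begin{align*}
\sum_{k\in\Z}K_X(\theta+k)&=\tfrac13\E\big[B(X+1-\theta)-B(1-\theta')\big]\\
&=\tfrac13\E X^3+(\tfrac12-\theta)\E X^2+\tfrac13\{B(1-\theta)-B(1-\theta')\}.
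\end{align*}
Subtracting $\int K_X=\E X^3/3$ and multiplying by $h^3$ proves (\ref{saw}).

Now apply Lemma \ref{lat} with $v=h^{-2}$ and sum over $j$. If $\sum_j\E\xi_j^3<0$, apply it instead to $-X$, with $\theta$ and $\theta'$ interchanged. In either case the terms involving $G$ telescope, so
\[
\frac h2\sum_j(1-\theta_{j-1}-\theta_j)+\frac13\Big|\sum_j\E\xi_j^3\Big|\le c\sum_j\E|\xi_j|^3+\frac{h^3}3.
\]
By (\ref{saw}), and since $|B|\le1$ on $[0,1]$, the first term differs from $\sum_jI_j$ by at most $h/2+2h^3/3$.
\end{proof}

\subsection{Limits on the scale of a single summand}

We use the Choquet--Deny theorem \cite{cd}: if $f$ is bounded and continuous and $f(x)=\E f(x+U)$ for all $x$, then every point of the support of $U$ is a period of $f$. It plays the same role here as in Feller's proof of the renewal theorem \cite[Chapter XI]{feller}.

\begin{lemma}\label{comp}
Let $f_k\ge0$ be uniformly bounded functions converging locally uniformly to a constant $\lambda$. Let $m_k$ be measures with $|m_k(I)-\int_If_k|\le M_0$ for all bounded intervals $I$. Suppose that $\zeta_k\to\xi$ in distribution and $\sup_k\E|\zeta_k|^3<\infty$. Then
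\begin{equation}\label{scheffe}
\|K_{\zeta_k}-K_\xi\|_1=\tfrac13(\E|\zeta_k|^3-\E|\xi|^3)+o(1).
\end{equation}
Moreover, $(m_k)$ has a vaguely convergent subsequence. Along any such subsequence, with limit $m$, the following hold.

\noindent(i) If $U_k\to U$ in distribution, then $m_k*\LL(U_k)\to m*\LL(U)$ vaguely.

\noindent(ii) For each $y\in\R$,
\[
\limsup_k\int K_{\zeta_k}(y-x)\{m_k(\mathrm dx)-f_k(x)\dd x\}\le\int K_\xi(y-x)\{m(\mathrm dx)-\lambda\dd x\}.
\]
If $m(\{y\})=0$, the integrals on the left converge to the right-hand side.

\noindent(iii) Suppose that $m=m*\LL(U)$. If the closed group generated by the support of $U$ is $\R$, then $m$ is $\lambda$ times Lebesgue measure. If it is $h\Z$ with $h>0$, then $m$ is $\lambda$ times a mixture of the measures $\Lambda_{h,\theta}$.
\end{lemma}

\begin{proof}
We may couple the variables so that $\E(\zeta_k-\xi)^2\to0$. Then $\|K_{\zeta_k}-K_\xi\|\le\E[|\zeta_k-\xi|(|\zeta_k|+|\xi|)]\to0$. Dominated convergence applied to $|K_{\zeta_k}|-|K_{\zeta_k}-K_\xi|$ gives (\ref{scheffe}).

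The $m_k$-masses of unit intervals are uniformly bounded. So vague limit points exist, and each satisfies $|m(I)-\lambda|I||\le M_0$. For continuous, compactly supported $\chi$, the functions $y\mapsto\int\chi(x+y)\,m_k(\mathrm dx)$ are uniformly bounded and equicontinuous, and converge pointwise. This proves (i). In (iii), the Choquet--Deny theorem applied to $y\mapsto\int\chi(x+y)\,m(\mathrm dx)$ shows that $m$ is invariant under the group in question. The bound on $m(I)-\lambda|I|$ fixes its normalisation.

For (ii), split each kernel as $\chi_MK+(1-\chi_M)K$. By integration by parts and (\ref{tail}), the second parts contribute $O(M_0/M)$ to both sides, uniformly in $k$. The first parts converge uniformly to $\chi_MK_\xi$, which has compact support, is upper semicontinuous, and is continuous away from $0$. Apply the portmanteau theorem and let $M\to\infty$.
\end{proof}

\section{Asymmetric Laplace approximation with optimal constants}\label{s4}

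In this section $a\in\R$, $\sigma>0$ and $Z\sim\mathrm{AL}(0,a,\sigma)$, and $W$ is given by (\ref{W}).

\subsection{Independent summands}

\begin{theorem}\label{main}
Let $\mathcal F$ be a family of laws with mean zero, variance $\sigma^2$ and third absolute moment at most $\rho$. Let $X_1,X_2,\ldots$ be independent, with laws in $\mathcal F$ that may depend on $p$. The following bounds hold as $p\to0$, uniformly in the choice of these laws.

\vspace{2mm}
\noindent(i) Without further assumptions,
\begin{equation}\label{k1}
\dK(W,Z)\le\frac{2+\sqrt2}8\,\frac{\rho\sqrt p}{\sigma^3}+o(\sqrt p).
\end{equation}
(ii) If $|x|^3$ is uniformly integrable over $\mathcal F$, then
\begin{equation}\label{k2}
\dK(W,Z)\le\frac{1+\sqrt2}4\,\frac{\rho\sqrt p}{\sigma^2\sqrt{2\sigma^2+a^2}}+o(\sqrt p).
\end{equation}
(iii) For every $a$ and $\sigma$, if the constant in (\ref{k2}) is reduced, then (\ref{k2}) fails for some $\rho$ and some family of uniformly bounded laws. Taking $a=0$ shows that the constant in (\ref{k1}) cannot be reduced either.
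\end{theorem}

\begin{remark}
The remainders in Theorem \ref{main} are not explicit. For a given $p$, the conditioning argument of \cite{d12} extends to all $a$ and gives $\dK(W,Z)\le\ell+p$. Indeed, take $\sigma=1$ and $\Psi(s)=\int_{-\infty}^z\varphi_s$. We have $\E\e^{-tN}\le p/(p+t)$, and integrating against $(\pi t)^{-1/2}\dd t$ gives $\E N^{-1/2}\le\sqrt{\pi p}$. The Berry--Esseen inequality with constant $0.56$ \cite{s10} then yields $|F_W(z)-\E\Psi(pN)|\le\ell$. Also $|\E\Psi(pN)-F_Z(z)|\le p$, because $\TV(\Psi)\le1$ and $|q^{\lfloor s/p\rfloor}-\e^{-s}|\le p$.
\end{remark}

\begin{remark}
For a fixed $a\ne0$ and without uniform integrability, we do not determine the optimal leading term. It lies between those of (\ref{k2}) and (\ref{k1}).
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
We prove (i) and (ii) together. By the reflection $(X_i,a)\mapsto(-X_i,-a)$, it suffices to bound $F_W-F_Z$ from above.

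\emph{Step 1: lattice and skewness terms.} Let $\Theta_n=\ep^{-1}(D_n-\gamma*D_n)$. By Lemma \ref{stein},
\begin{equation}\label{sum}
\ep^{-1}\{F_W(z)-F_Z(z)\}=\sum_{n\ge0}pq^n\Theta_n(z)+O(\ep).
\end{equation}
For $n\ge1$, put $m_{n,z}=\ep^{-1}\LL(S_n-z/\ep)$ and $f_{n,z}(x)=\varphi_{pn}(z+\ep x)$. By the Berry--Esseen inequality, the Kolmogorov distance between $\LL(\ep S_n)$ and $\mathrm N(apn,pn)$ is at most $\rho/\sqrt n$. Hence
\begin{equation}\label{be}
\Big|m_{n,z}(I)-\int_If_{n,z}\Big|\le\frac{2\rho}{\sqrt{pn}}\qquad\text{for all intervals }I.
\end{equation}
Also $\ep^{-1}\gamma*D_n(z)=\int K_{Y_{n+1}}(y)\,\E\gamma(z-\ep y-\ep S_n)\dd y$. As $\gamma$ has bounded variation, the expectation here is $\gamma*\varphi_{pn}(z-\ep y)+O(n^{-1/2})$. Therefore
\begin{equation}\label{dec}
\Theta_n(z)=\int K_{Y_{n+1}}(-x)\{m_{n,z}(\mathrm dx)-f_{n,z}(x)\dd x\}+\int K_{Y_{n+1}}(y)w_{pn}(z-\ep y)\dd y+O(n^{-1/2}).
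\end{equation}
By (\ref{K}) and (\ref{be}),
\begin{equation}\label{dom}
\|\Theta_n\|\le C\{p(n+1)\}^{-1/2},
\end{equation}
and this also holds for $n=0$.

\emph{Step 2: blocks.} Fix an integer $L\ge1$ and $\delta\in(0,1)$. By (\ref{dom}), replacing $\Theta_n$ in (\ref{sum}) by $\bar\Theta_n=L^{-1}\sum_{j=0}^{L-1}\Theta_{n+j}$ changes the sum by $o(1)$. Call $n$ \emph{good} if
\begin{equation}\label{good}
\int\frac{|\phi_{S_n}(t)|-|\phi_{S_{n+L}}(t)|}{1+t^2}\dd t\le\ep^{3/2}.
\end{equation}
These integrals are non-negative, and by telescoping their sum over $n$ is at most $\pi L$. So at most $\pi L\ep^{-3/2}$ indices are not good, and by (\ref{dom}) they contribute $o(1)$ to the sum. The indices with $pn\notin[\delta,1/\delta]$ contribute at most $C\sqrt\delta+o(1)$.

\emph{Step 3: a good block.} Define
\[
b_s(z)=c(2\pi s)^{-1/2}\ \text{ in case (i)},\qquad b_s(z)=c\varphi_s(z)+\tfrac13\big(|w_s(z)|-\varphi_s(z)\big)_+\ \text{ in case (ii)}.
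\]
We claim that, uniformly over $z$, the laws of the summands, and good $n$ with $pn\in[\delta,1/\delta]$,
\begin{equation}\label{claim}
\bar\Theta_n(z)\le\rho\,b_{pn}(z)+\frac C{L\sqrt{pn}}+o(1).
\end{equation}
It suffices to show that every sequence of such data with $p\to0$ has a subsequence along which (\ref{claim}) holds. We may therefore assume that
\[
pn\to s,\qquad\varphi_{pn}(z)\to\lambda,\qquad w_{pn}(z)\to\omega,\qquad Y_{n+j}\to\xi_j\ \text{ in distribution}\quad(1\le j\le L).
\]
We take the $\xi_j$ to be independent. They have mean zero, variance one and $\E|\xi_j|^3\le\rho$. The functions $\varphi_s(z)$ and $w_s(z)$ are Lipschitz on $[\delta,2/\delta]\times\R$. So, for $0\le j<L$, the functions $f_{n+j,z}$ and $w_{p(n+j)}(z-\ep\,\cdot)$ converge locally uniformly to $\lambda$ and $\omega$. By (\ref{be}) and Lemma \ref{comp} we may also assume that $m_{n,z}\to m$ vaguely, and then $m_{n+j,z}\to m*\LL(\xi_1+\cdots+\xi_j)$.

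Let $U_p$ be the difference of two independent copies of $S_{n+L}-S_n$. Then
\[
|\phi_{S_n}|(1-\phi_{U_p})\le2(|\phi_{S_n}|-|\phi_{S_{n+L}}|).
\]
If $\chi$ is smooth with compact support, Fourier inversion and (\ref{good}) show that its integrals against $m_{n,z}$ and $m_{n,z}*\LL(U_p)$ differ by $O(\ep^{1/2})$. Hence $m=m*\LL(U)$, where $U=\sum_j(\xi_j-\xi_j')$ and the $\xi_j'$ are independent copies of the $\xi_j$.

By Lemma \ref{comp}(iii) there are two cases. In the first, $m$ is $\lambda$ times Lebesgue measure. In the second, $U\in h\Z$ almost surely and $m$ is $\lambda$ times a mixture of the $\Lambda_{h,\theta}$. Then $|\phi_{\xi_j}(2\pi/h)|=1$, so each $\xi_j$ is supported on a coset of $h\Z$, and
\[
2h=h\,\E(\xi_1-\xi_1')^2\le\E|\xi_1-\xi_1'|^3\le8\rho.
\]
Write $\bar\mu=L^{-1}\sum_j\E\xi_j^3$ and $\bar\rho=L^{-1}\sum_j\E|\xi_j|^3$. In the second case, Lemma \ref{comp}(ii) and (\ref{blockineq}) show that the block average of the first term of (\ref{dec}) has upper limit at most $\lambda(c\bar\rho-|\bar\mu|/3+C/L)$. In the first case the upper limit is at most zero, so the same bound holds. For the second term of (\ref{dec}) we use (\ref{scheffe}) and Lemma \ref{wts}(ii). Altogether,
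\[
\limsup\bar\Theta_n(z)\le c\lambda\bar\rho+\frac{(|\omega|-\lambda)|\bar\mu|}3+\frac{C\lambda}L+\frac{\rho-\bar\rho}{3\sqrt{2\pi s}}.
\]
The right-hand side is non-decreasing in $\lambda$ and in $|\omega|$, since $|\bar\mu|\le\bar\rho$ and $c>1/3$. Both are at most $(2\pi s)^{-1/2}$, which gives (\ref{claim}) in case (i). In case (ii), $\E|Y_{n+j}|^3\to\E|\xi_j|^3$, so by (\ref{scheffe}) the last term may be omitted. This gives (\ref{claim}) again.

\emph{Step 4: summation.} The functions $s\mapsto b_s(z)$ are uniformly bounded and equicontinuous on $[\delta,1/\delta]$. Summing (\ref{claim}) with weights $pq^n$ therefore gives
\[
\sup_z\ep^{-1}\{F_W(z)-F_Z(z)\}\le\rho\sup_z\int_0^\infty\e^{-s}b_s(z)\dd s+\frac CL+C\sqrt\delta+o(1).
\]
In case (i) the integral equals $c/\sqrt2=(2+\sqrt2)/8$. In case (ii), by Lemma \ref{wts}(ii), it is at most $cg(z)+\frac13\{\kappa^{-1}-g(z)\}\le c/\kappa$. Let $p\to0$, and then $L\to\infty$ and $\delta\to0$.

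\vspace{2mm}
(iii) Let $u=1-1/\sqrt2$, $h_*=\{u(1-u)\}^{-1/2}$, $h=h_*-\sqrt\ep$ and $u_\pm=u\pm\ep a/h$. For small $p$, the mean-zero law on $\{-hu_\pm,h(1-u_\pm)\}$ has variance less than one and tending to one. The variance of the mean-zero law on $\{-hu_\pm,h(2-u_\pm)\}$ tends to $(2-u)/(1-u)>1$. So some mixture $\nu_\pm$ of the two has variance one, and the weight of the second law tends to zero. The laws $\nu_\pm$ are uniformly bounded, and their third absolute moments tend to $\rho_*=h_*(2-\sqrt2)$. For any $\rho>\rho_*$ they are therefore admissible once $p$ is small.

Let $X_i\sim\nu_+$ for odd $i$ and $-X_i\sim\nu_-$ for even $i$. Then $Y_i$ lies alternately in $h(\Z-u)$ and $h(\Z+u)$, so every $S_n$ lies in $h\Z\cup h(\Z-u)$. Thus $W$ avoids the interval $(0,\ep h(1-u))$, and
\[
\dK(W,Z)\ge\tfrac12\PP\big(0<Z<\ep h(1-u)\big)\sim\frac{\ep h_*(1-u)}{2\kappa}=\frac{c\rho_*\ep}\kappa.
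\]
Since $\rho$ may be arbitrarily close to $\rho_*$, this proves (iii). When $a=0$ we may take $h=h_*$, and the two laws do not depend on $p$.
\end{proof}

\subsection{Identically distributed summands}

The extremal walk above returns to its original lattice by alternating two laws. With a single law the constant is smaller, and a Fourier argument also gives a rate for the remainder.

\begin{theorem}\label{iid}
Let $X_1,X_2,\ldots$ be independent and satisfy (\ref{ass}), with a common law that may depend on $p$.

\vspace{2mm}
\noindent(i) There is a constant $C$, depending only on $a/\sigma$, such that whenever $\ell=\rho\sqrt p/\sigma^3\le1/2$,
\begin{equation}\label{k3}
\dK(W,Z)\le\frac12\,\frac{\rho\sqrt p}{\sigma^2\sqrt{2\sigma^2+a^2}}+C\ell^2\log(1/\ell).
\end{equation}
(ii) For fixed $a,\sigma,\rho$, uniformly in the common law,
\begin{equation}\label{w1}
\dW(W,Z)\le\frac14\,\frac{\rho\sqrt p}{\sigma^2}+o(\sqrt p),\qquad p\to0.
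\end{equation}
(iii) For every $a$ and $\sigma$, if $1/2$ or $1/4$ is replaced by a smaller constant, then the corresponding bound fails for some $\rho$.
\end{theorem}

We use Prawitz's smoothing inequality \cite{p72} (see also \cite{v85}). Let $J(x)=\pi x(1-|x|)\cot(\pi x)+|x|$ for $|x|<1$. For any random variable $U$, any $T>0$ and any $z$,
\begin{equation}\label{praw}
\bigg|F_U(z)-\frac12-\frac\ii{2\pi}\,\mathrm{p.v.}\!\int_{-T}^T\e^{-\ii tz}J\Big(\frac tT\Big)\frac{\phi_U(t)}t\dd t\bigg|\le\frac1{2T}\int_{-T}^T\e^{-\ii tz}\Big(1-\frac{|t|}T\Big)\phi_U(t)\dd t.
\end{equation}
This is the standard tool for Berry--Esseen constants \cite{ks}. We apply it directly to the geometric sum, with a value of $T$ that grows with the skewness.

\begin{proof}[Proof of Theorem \ref{iid}]
(i) In this part constants depend only on $a$, and we may assume that $\ell$ is small. Note that $\rho\ge1$, so $p\le\ell^2$. Write $Y=Y_1$ and $r=\rho(1+\ep|a|)^3\ge\E|Y|^3$. By reflection we may assume that $\E[Y^3\I(|Y|\le8r)]\ge0$. Put
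\[
\mu=\E[Y^3\I(|Y|\le8r)]+\E[|Y|^3\I(|Y|>8r)],\qquad h_0=r-\frac\mu3+6r^2\ep|a|,\qquad T=\frac{2\pi}{\ep h_0}.
\]
Then $2r/3\le h_0\le2r$, so $T$ is of order $1/\ell$.

\emph{Step 1: a bound for $\phi_V$.} We first show that
\begin{equation}\label{res}
|1-\phi_Y(\tau)|\ge C^{-1}\tau^2(1-h_0/h)^2\qquad\text{for }\tau=2\pi/h,\ h\ge h_0.
\end{equation}
If $h\ge4r$, then $1-\mathrm{Re}\,\phi_Y(\tau)\ge\tau^2/2-r\tau^3/6\ge\tau^2/5$. Suppose that $h\le4r$. Let $\chi(x)=x^3$ for $|x|\le8r/h$ and $\chi(x)=|x|^3$ otherwise, noting that $8r/h\ge2$. Then
\[
x^2+\frac{\chi(x)}3-|x|^3-\frac x3+\frac{\sin2\pi x}{6\pi}\le C|x\sin\pi x|,\qquad x\in\R.
\]
Indeed, the left-hand side is negative for $|x|\ge2$. On $[-2,2]$ it is a fixed Lipschitz function that vanishes at $\pm1$ and is $O(x^2)$ at $0$.

Put $x=Y/h$, take expectations and multiply by $h^2$. The first four terms give at least $1-h_0/h$, because $\E Y^2\ge1$ and $h^2|\E Y|/3\le6r^2\ep|a|$. By the Cauchy--Schwarz inequality,
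\[
1-h_0/h\le C(\zeta+\sqrt\zeta),\qquad\text{where }\zeta=h^2|1-\phi_Y(\tau)|.
\]
This implies (\ref{res}). Now $\phi_V=1/(1+\psi)$, where $\psi(t)=(q/p)\{1-\phi_Y(\ep t)\}$ has non-negative real part. Hence
\begin{equation}\label{phiV}
|\phi_V(t)|\le C\min\{1,\,t^{-2}(1-|t|/T)^{-2}\},\qquad|t|<T.
\end{equation}

\emph{Step 2: the skewness term.} Let $\mathcal E(z)=\ep\int K_Y(y)w(z-\ep y)\dd y$. Use the first formula of (\ref{K}), and replace $w(z-\ep y)$ by $w(z)$ on the event $|Y|\le8r$. Lemma \ref{wts}(i) then gives
\begin{equation}\label{edge}
\|\mathcal E\|\le\frac{\ep\mu}{6\kappa}+C\ell^2.
\end{equation}
Let $\widehat K(\tau)=\int\e^{\ii\tau y}K_Y(y)\dd y$ and $k(t)=-\frac12\ii\ep t^3\widehat K(\ep t)\phi_Z(t)$. By (\ref{K}) and $|\phi_Z(t)|\le(1+t^2/2)^{-1}$, we have $|k(t)|\le C\min(1,\ell|t|)$. The Fourier transform of $w$ is $t^2\phi_Z(t)^2/2$, so
\begin{equation}\label{inv}
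F_Z(z)+\mathcal E(z)=\frac12+\frac\ii{2\pi}\,\mathrm{p.v.}\!\int\e^{-\ii tz}\frac{(1+k(t))\phi_Z(t)}t\dd t.
\end{equation}
Taylor's formula gives
\[
\psi(t)=q\big\{-\ii at+\tfrac12(1+pa^2)t^2+\tfrac12\ii\ep t^3\widehat K(\ep t)\big\}.
\]
It follows that $\phi_V-\phi_Z=(k+k_1)\phi_V$ with $|k_1(t)|\le Cp|t|$. Consequently
\begin{gather*}
|\phi_V-\phi_Z|\le C\ell|t||\phi_V|,\\
|\phi_V-(1+k)\phi_Z|=|k(\phi_V-\phi_Z)+k_1\phi_V|\le C\ell^2(t^2+|t|)|\phi_V|.
\end{gather*}

\emph{Step 3: smoothing.} For $U=Z$, the right-hand side of (\ref{praw}) is $\pi/T$ times a Fej\'er mean of $g$, so it is at most $\pi/(\kappa T)$. Also $|J(x)|\le C(1-|x|)$ and $|1-J(x)|\le Cx^2$. Comparing (\ref{praw}) for $U=V$ with (\ref{inv}) therefore yields
\[
\|F_V-F_Z-\mathcal E\|\le\frac\pi{\kappa T}+C\ell^2\int_0^T(1+t)\Big(1-\frac tT\Big)|\phi_V(t)|\dd t+C\int_0^\infty\frac{\min(1,t^2/T^2)}{t(1+t^2)}\dd t.
\]
Split the first integral at $T/2$ and substitute $T-t$ for $t$ in the upper half. By (\ref{phiV}), each half is at most $C\int_0^T(1+t)\min(1,t^{-2})\dd t\le C\log T$. The second integral is at most $CT^{-2}\log T$. Finally, $\mu$ cancels in
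\[
\frac\pi{\kappa T}+\frac{\ep\mu}{6\kappa}=\frac{\ep(r+6r^2\ep|a|)}{2\kappa}\le\frac\ell{2\kappa}+C\ell^2.
\]
Together with (\ref{edge}) and $\dK(V,W)\le p$, this proves (\ref{k3}).

\vspace{2mm}
(ii) Here $D(z)=\E K_Y((z-V)/\ep)$, so $\|D\|_1\le C\ep$. Lemma \ref{stein} and part (i) then give $\dW(V,Z)\le C\ep$ and $\dK(V,Z)\le C\ep$. Define
\[
\Omega(z)=\ep^{-1}\big\{\E K_Y((z-V)/\ep)-\E K_Y((z-Z)/\ep)\big\}.
\]
Then $\ep^{-1}(D-\gamma*D)=\Omega-\gamma*\Omega+\ep^{-1}\mathcal E$. Integration by parts gives $\|\Omega\|\le C$ and $\|\gamma*\Omega\|_1\le\|K_Y\|_1\TV(\gamma)\dW(V,Z)\le C\ep$. By Lemma \ref{stein},
\begin{equation}\label{wdec}
\ep^{-1}\dW(W,Z)\le\|\Omega\|_1+\ep^{-1}\|\mathcal E\|_1+C\ep.
\end{equation}
It suffices to consider sequences $p\to0$ along which $Y$ converges in distribution, to $\xi$ say. Let $h>0$ be such that the support of $\xi$ generates the closed group $h\Z$, and set $h=0$ if it generates $\R$. We claim that $\limsup\|\Omega\|_1\le h/4$.

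Fix $z$, and let $m_p=\ep^{-1}\LL((V-z)/\ep)$ and $f_p(x)=g(z+\ep x)$. These satisfy the assumptions of Lemma \ref{comp} with $\lambda=g(z)$, and
\[
\Omega(z+\ep y)=\int K_Y(y-x)\{m_p(\mathrm dx)-f_p(x)\dd x\}.
\]
Since $m_p=\ep\delta_{-z/\ep}+q\,m_p*\LL(Y)$, every vague limit point $m$ satisfies $m=m*\LL(\xi)$. Along the corresponding subsequence, $\Omega(z+\ep y)$ converges for almost every $y$. The limit is zero if $h=0$. If $h>0$, then by (\ref{saw}) it is $g(z)$ times a mixture of translates of the sawtooth $h(\frac12-y/h+\lfloor y/h\rfloor)$, whose mean absolute value is $h/4$. With $h'=h$ if $h>0$ and $h'=1$ otherwise, we conclude that
\[
\limsup\frac1{h'}\int_0^{h'}|\Omega(z+\ep y)|\dd y\le\frac h4g(z).
\]
As $\Omega$ is uniformly bounded, Fatou's lemma gives $\limsup\int_{-R}^R|\Omega|\le h/4$ for every $R\ge2$.

For $|z|>R$, split $K_Y$ using $\chi_M$ with $M=\ep^{-1/2}$. By (\ref{tail}), for small $p$,
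\[
\int_{|z|>R}|\Omega|\le\|K_Y\|_1\{\PP(|V|>R-1)+\PP(|Z|>R-1)\}+\frac{C\dW(V,Z)}{M\ep}\le\frac CR+o(1).
\]
Letting $R\to\infty$ proves the claim.

Next, (\ref{scheffe}), Lemma \ref{wts}(i) and the continuity of translation in $L^1$ give
\[
\limsup\ep^{-1}\|\mathcal E\|_1\le\frac{|\E\xi^3|+\rho-\E|\xi|^3}{3\e}.
\]
Every integer $x$ satisfies $|x|^3-x^2\ge\frac23|x^3-x|$, the difference being $|x|(|x|-1)(|x|-2)/3$. Taking $x=\xi/h$ gives $h+\frac23|\E\xi^3|\le\E|\xi|^3$, and this is also true when $h=0$. Since $1/(3\e)<1/6$, the right-hand side of (\ref{wdec}) has upper limit at most
\[
\tfrac14\big(h+\tfrac23|\E\xi^3|\big)+\tfrac16\big(\rho-\E|\xi|^3\big)\le\tfrac14\rho.
\]

(iii) Let $Y_i$ take the values $\pm h$, where $h=\sqrt{1+pa^2}$, and have mean $\ep a$. Then $X_i=Y_i-\ep a$ has mean zero and variance one, and $\E|X_i|^3\to1$. So any $\rho>1$ is admissible for small $p$. Since $W\in\ep h\Z$,
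\[
\dK(W,Z)\ge\tfrac12\PP(0<Z<\ep h)\sim\frac\ep{2\kappa},\qquad \dW(W,Z)\ge\E\,\mathrm{dist}(Z,\ep h\Z)\sim\frac\ep4.
\]
Taking $\rho$ close to $1$ completes the proof.
\end{proof}

\end{document}
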